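# The Price of Safe Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy retrained on a growing sample tends to improve, yet any single update may make it worse. We determine how much value must be given up to keep the expected number of such updates within a budget under every data distribution. For an arbitrary nondegenerate model class, the optimal safe regret over a known horizon equals, up to logarithmic factors, the value of an unconstrained learning problem that charges for changing recommendations. Without a horizon, and under any polynomial margin condition, we characterize the safely attainable rates up to constants. They depend on both the regret of an ordinary learner and the fraction of the population it misassigns. For linear treatment effects, safety turns the regret rate $1/n$ into $n^{-3/4}$, and known-horizon cumulative regret $\log T$ into $T^{1/5}$. Our algorithm attains these rates by randomizing a small share of the population and spending the withheld value on later updates. Deploying only linear threshold rules cannot improve on the exponent $2/3$.

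## 1 Introduction

A treatment rule fitted to more data is usually better, but no particular refit is sure to beat the rule in use. An organization that promises never to step backward must therefore pass up some improvements. How much does that promise cost?

Zhou, Li and Zhu (2026) made this question precise by maximizing cumulative value under a budget $\epsilon$ on the expected number of updates that lower value. For calendars fixed in advance, and a value process modeled as a Gaussian diffusion, they obtain waiting times of order $\log(T/\epsilon)$. They leave open the corresponding theory for actual learning algorithms.

We keep their objective and their budget, and drop the diffusion model. Our meta-policies may train, test and deploy in any way. Regret is measured on a model class, but the budget must hold under every distribution, so that safety does not rest on the model being right.

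The cost comes from a simple tension. Moving a policy by a distance $u$ in $L^2$ changes its value by an amount that $n$ observations determine only to within about $u/\sqrt n$. A safe move must gain at least this much, and no move can gain more than the incumbent's regret. A nearly optimal policy that is still wrong about many borderline individuals is therefore stuck. It can be better to start from a worse policy, which leaves enough value to pay for later corrections.

We show that this tension accounts for the whole price of safety. Theorem 1 reduces the finite-horizon problem to ordinary learning with a switching cost. Theorem 2 shows that, without a horizon, a polynomial regret rate $\rho_n$ is safely attainable exactly when some ordinary learner attains it while misassigning a fraction $O(n\rho_n^2/L_n)$ of the population. Here $L_n$ is the logarithm of the inverse remaining budget. In standard models, tightening the budget is cheap, as in the diffusion model, but imposing it can cost a power of the horizon.

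**Related Work.** High-confidence policy improvement tests a candidate against a baseline on held-out data (Thomas et al., 2015). Feng et al. (2021) control the expected number of bad approvals along a sequence of model modifications. These works provide valid gates for given proposals. We optimize over the proposals as well and prove matching lower bounds.

The closest literature is monotone learning (Viering et al., 2019, 2020). Mhammedi (2021) gives a testing wrapper that is monotone with high probability and retains fast rates under a Bernstein condition. In our linear example, the rate associated with that condition is $n^{-2/3}$. Pestov (2022) and Bousquet et al. (2022) obtain monotonicity of the *expected* risk. The idea of adding noise to a predictor and withdrawing it over time is due to Bousquet et al., whose overhead is of order $\sqrt{\log n/n}$. We adapt it to realized values and faster rates. To our knowledge, neither the rates attainable under high-probability monotonicity nor a polynomial price for it was known in this setting.

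Margin conditions originate with Mammen and Tsybakov (1999). They give fast rates for plug-in rules (Audibert and Tsybakov, 2007) and for empirical welfare maximization (Kitagawa and Tetenov, 2018). Switching costs (Bai et al., 2019) and prediction churn (Milani Fard et al., 2016) are usually imposed as separate objectives, whereas ours is derived from safety. Our proofs borrow betting tests (Waudby-Smith and Ramdas, 2024), majorities of three learners (Aden-Ali et al., 2024), the selection method of Lepski (1991), and a separation argument in the style of Maurey–Nikishin factorization.

## 2 Problem Setup

In period $t$ we observe covariates $X_t\in\mathcal X$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t=Y_t(A_t)$. As in Zhou et al. (2026), deployment does not affect this stream.

**Assumption 1 (Randomized stream).** The vectors $(X_t,Y_t(0),Y_t(1))$ are i.i.d. with law $P$, and outcomes lie in $[0,1]$. Treatments are independent fair coins.

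Let $\mathcal Q$ be the set of all such laws, and let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The score $S_t=(2A_t-1)(2Y_t-1)\in[-1,1]$ has conditional mean $\tau(X_t)$. Inner products and norms are those of $L^2(P_X)$.

A policy $\pi:\mathcal X\to[0,1]$ gives a probability of treatment and has value $V(\pi)=\mathbb E Y(0)+\langle\tau,\pi\rangle$. Put $\pi^\star=\mathbf 1\{\tau>0\}$ and $e_\pi=|\pi-\pi^\star|$. The *regret* and the *misassignment rate* of $\pi$ are
$$
r(\pi)=V(\pi^\star)-V(\pi)=\langle|\tau|,e_\pi\rangle,\qquad D(\pi)=\langle 1,e_\pi\rangle .
$$
Both are affine in $\pi$, and $r\le D$.

A *learner* maps $n$ observations and a random seed to a policy $\hat f_n$. A *meta-policy* deploys at each time $t$ a policy $\pi_t$ that depends on the first $t$ observations and a seed. All maps are jointly measurable. The update at time $t$ is *unsafe* if $V(\pi_t)<V(\pi_{t-1})$. Let $N_{n,m}$ count the unsafe updates at times $n<t\le m$.

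Given a model class $\mathcal P\subseteq\mathcal Q$, the finite-horizon problem is
$$
\mathcal R_T^\star(\epsilon)=\inf_{(\pi_t)}\ \sup_{P\in\mathcal P}\mathbb E_P\sum_{t=1}^T r(\pi_t)
\quad\text{s.t.}\quad \sup_{P\in\mathcal Q}\mathbb E_P N_{1,T}\le\epsilon. \tag{1}
$$
Unless stated otherwise, $T$ is large and $T^{-c_0}\le\epsilon\le(\log T)^{-5}$ for a fixed $c_0$. We write $L=\log(1/\epsilon)$.

Without a horizon, a meta-policy is *safe* if
$$
\sup_{P\in\mathcal Q}\mathbb E_PN_{n,\infty}\le\epsilon_n\qquad\text{for all }n\ge1. \tag{2}
$$
The remaining budget $\epsilon_n\le 1/e$ is nonincreasing. We assume that $\epsilon_n\le(\log n)^{-5}$ for large $n$ and that $L_n=\log(1/\epsilon_n)$ is slowly varying. Examples are $\epsilon/n$ and $\epsilon/\log^5(en)$.

**Assumption 2 (Nondegenerate class).** There is $g>0$ such that every $P\in\mathcal P$ has binary outcomes, $1/4\le\mathbb E[Y(1)\mid X]\le3/4$, and $\mathbb E|\tau(X)|\ge2g$.

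Thus outcomes are noisy and treatment matters. The class is otherwise arbitrary. Constants in $\lesssim$ may depend on the class, on $c_0$ and on the rate bounds under discussion, but not on $P$, $n$, $T$ or $\epsilon$.

## 3 Proposed Algorithm

Let $n_j=2^j$. The algorithm takes any *candidate path* $f_0,f_1,\ldots$, where $f_j$ is a policy computed from the first $n_j$ observations and a seed. Its review dates and its test are fixed in advance.

**Step 1: Holding a Reserve.** Given $\gamma_j\in[0,1]$, the $j$th proposal is
$$
p_j=(1-\gamma_j)f_j+\gamma_j/2 .
$$
It assigns a share $\gamma_j$ of the population by coin flip. Write $r_j=r(p_j)$ and $D_j=D(p_j)$. Under Assumption 2,
$$
g\gamma_j\le r_j\le r(f_j)+\gamma_j,\qquad D_j\le D(f_j)+\gamma_j. \tag{3}
$$
For a good candidate, withdrawing this reserve moves the policy by $O(\gamma_j)$ and gains value of the same order. Such a gain is easy to verify.

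**Step 2: Testing the Update.** At time $2n_j$, with incumbent $q$, set $G_t=(p_j-q)(X_t)S_t$. Accept the proposal if
$$
\max_{\lambda\in\{2^{-1},\ldots,2^{-j}\}}\ \sum_{t=n_j+1}^{2n_j}(\lambda G_t-\lambda^2G_t^2)\ \ge\ \ell_j:=L_{2n_j}+\log\{j^2(j+1)\}. \tag{4}
$$
For problem (1), take $\epsilon_n\equiv\epsilon$ and $L_n\equiv L$.

> **Algorithm 1: Safe Deployment with a Reserve**
>
> 1. Deploy $q_0=p_0$ at time 1.
> 2. For $j=1,2,\ldots$, at time $2n_j$, test $p_j$ against $q_{j-1}$ using (4).
> 3. Set $q_j=p_j$ if the test accepts and $q_j=q_{j-1}$ otherwise. Deploy $q_j$ until the next review.

Let $\psi(y)=\min\{1,y^2\}$.

**Lemma 1 (Level and power).** Condition on the seed and the first $n_j$ observations, and let $q$ be determined by them. Put $\Delta=V(p_j)-V(q)$ and $H=\|p_j-q\|^2$. If $\Delta<0$, test (4) accepts with probability at most $je^{-\ell_j}$. If $\Delta>0$, it rejects with probability at most
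$$
\psi\!\left(\frac{64\,\ell_j(H+\Delta)}{n_j\Delta^2}\right).
$$

**Proposition 1 (Safety and regret).** Algorithm 1 satisfies (2) for every candidate path and every choice of reserves. For every $P\in\mathcal Q$ and $J\ge1$,
$$
\mathbb E r(q_J)\le\mathbb E r(f_J)+\gamma_J+12\sqrt{\ell_J/n_J}.
$$
With $H_{iJ}=\|p_i-p_J\|^2$, and with terms having $r_i=0$ omitted, we also have
$$
\mathbb E r(q_J)\lesssim\mathbb E r_J+\sum_{i<J}\mathbb E\left[r_i\,\psi\!\left(\frac{\ell_J(H_{iJ}+r_i)}{n_Jr_i^2}\right)\right]. \tag{5}
$$

The first bound shows that the algorithm follows its candidates even when the model is wrong. The second yields the optimal rates.

## 4 Theoretical Analysis

This section shows that, with suitable inputs, Algorithm 1 is rate-optimal among all meta-policies. Proofs are in Appendix B. The lower bounds start from the following inequality.

**Lemma 2 (Regret pays for movement).** Let $n<m$, $\kappa\ge0$ and $\epsilon=e^{-L}<1$. Suppose that $V(\pi_m)<V(\pi_n)-\kappa$ has probability at most $\epsilon$ under every law in $\mathcal Q$. Under Assumption 2, fix $P\in\mathcal P$ and $v:\mathcal X\to[-1,1]$. Then, with $P$-probability at least $1-\epsilon^{1/4}$,
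$$
\langle v,\pi_m-\pi_n\rangle\le\{r(\pi_n)+\kappa\}\left\{8+\|v\|\sqrt{10m/L}\right\}.
$$

The lemma suggests charging $\sqrt n$ per unit of movement at time $n$. With $f_{-1}=f_0$, define
$$
\mathcal C_T=\inf_{(f_j)}\ \sup_{P\in\mathcal P}\ \max_{j:\,n_j\le T}\left\{n_j\,\mathbb E r(f_j)+\sqrt{n_j\,\mathbb E\|f_j-f_{j-1}\|^2}\right\},
$$
where the infimum is over candidate paths. For deterministic policies, $\|f_j-f_{j-1}\|^2$ is the fraction of people whose recommendation changes. The definition involves no safety constraint and no law outside $\mathcal P$.

**Theorem 1 (Safety is a switching cost).** Under Assumptions 1 and 2,
$$
\frac{1+\mathcal C_T}{\log^4T}\ \lesssim\ 1+\mathcal R_T^\star(\epsilon)\ \lesssim\ (1+\mathcal C_T)\log^3T .
$$

The left inequality is the harder one. Lemma 2 controls one fixed direction at a time, and a safe meta-policy may move far in directions that no fixed distribution anticipates. We therefore build a different path from it. We average independent runs and round the average with thresholds that widen over time.

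Without a horizon, the characterization is simpler and holds up to constants.

**Assumption 3 (Margin).** There are $C_0,\alpha>0$ such that $P(|\tau(X)|\le u)\le C_0u^\alpha$ for all $u>0$ and $P\in\mathcal P$.

The exponent $\alpha$ may be arbitrarily small. Since $D(\pi)\le C_0u^\alpha+r(\pi)/u$ for every $u>0$,
$$
D(\pi)\lesssim r(\pi)^{\alpha/(1+\alpha)}. \tag{6}
$$

**Theorem 2 (Safely attainable rates).** Let Assumptions 1–3 hold. Let $\rho_n$ equal $n^{-\beta}$ times a positive slowly varying sequence, where $\beta\in(0,1)$ and $\beta\neq1/2$. Put
$$
\delta_n=n\rho_n^2/L_n .
$$
The following are equivalent, with all bounds uniform over $P\in\mathcal P$ and large $n$.

- **(a)** Some safe meta-policy has $\mathbb E r(\pi_n)\lesssim\rho_n$.
- **(b)** Some learner has $r(\hat f_n)\lesssim\rho_n$ and $D(\hat f_n)\lesssim\delta_n$ with probability at least $3/4$.
- **(c)** Some learner has $\mathbb E r(\hat f_n)\lesssim\rho_n$ and $\mathbb E D(\hat f_n)\lesssim\delta_n$.

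The implication (c) ⇒ (a) also holds for $\beta=1/2$.

Ordinary learning may err on individuals whose treatment effect is nearly zero. Safe learning must also get most of them right, because each error has to be undone later. For $\beta<1/2$ this requirement is empty, and safety is free.

The obstruction does not come from counting negligible declines. The proof of (a) ⇒ (b) uses only that, for each $m>n$, the event $V(\pi_m)<V(\pi_n)-C\rho_n$ has probability at most $\epsilon_n$ under every law. Tolerating declines as large as the target regret therefore changes nothing.

For explicit rates, let $0<a\le1$ and $b=a\alpha/(1+\alpha)$. Call $\mathcal P$ *tight with exponents $(a,b)$* if it satisfies Assumptions 2 and 3 together with two conditions:

- Some learner has $\mathbb E r(\hat f_n)\lesssim n^{-a}$.
- There is $c>0$ such that, for every large $n$ and every learner, some $P\in\mathcal P$ has $\mathbb P_P\{D(\hat f_n)>cn^{-b}\}>1/4$.

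**Corollary 1 (Optimal rates).** Let $\mathcal P$ be tight with exponents $(a,b)$.

1. A safe meta-policy attains the rate
$$
\rho_n=n^{-a}+\sqrt{L_n}\,n^{-(1+b)/2},
$$
and none has worst-case expected regret $o(\rho_n)$.
2. If $a>(1+b)/2$, then
$$
\mathcal R_T^\star(\epsilon)\asymp L^{\frac{a}{1+2a-b}}\;T^{\frac{1-b}{1+2a-b}} .
$$
3. Let $a>(1+b)/2$ and $\eta>0$. There is a constant $\epsilon_0>0$ such that $\mathcal R_T^\star(\epsilon_0)\gtrsim T^{\frac{1-b}{1+2a-b}-\eta}$. Moreover, no meta-policy with $\sup_{\mathcal Q}\mathbb EN_{1,\infty}\le\epsilon_0$ attains a rate $n^{-\beta}$ with $\beta>(1+b)/2+\eta$.

The condition $a>(1+b)/2$ is equivalent to $a>(1+\alpha)/(2+\alpha)$. The latter threshold is the exponent of empirical welfare maximization over VC classes. Safety thus becomes polynomially costly exactly when the model allows learning faster than this benchmark. Part 3 shows that the cost persists under a constant budget.

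## 5 Examples

Let $X=(Z,W)$ be uniform on $[-1,1]\times[-1,1]^d$. Given $X$, let $Y(0)$ and $Y(1)$ be Bernoulli with means $1/2$ and $1/2+\tau$, where
$$
\tau(z,w)=\{z-h(w)\}/8,\qquad \|h\|_\infty\le1/2 .
$$
The optimal policy treats a patient when the marker $Z$ exceeds a personal cutoff $h(W)$. In the *linear class*, $h$ is affine. In the *smooth class*, $h$ lies in the unit Hölder ball of order $s$.

**Proposition 2 (Cutoff models).** Both classes are tight with $\alpha=1$ and $b=a/2$. The linear class has $a=1$, and the smooth class has $a=2s/(2s+d)$.

Corollary 1 gives the following orders.

| Class | Ordinary rate | Safe rate | $\mathcal R_T^\star(\epsilon)$ |
|---|---|---|---|
| Linear | $n^{-1}$ | $L_n^{1/2}\,n^{-3/4}$ | $L^{2/5}\,T^{1/5}$ |
| Smooth, $s>d$ | $n^{-\frac{2s}{2s+d}}$ | $L_n^{1/2}\,n^{-\frac{3s+d}{4s+2d}}$ | $L^{\frac{2s}{5s+d}}\,T^{\frac{s+d}{5s+d}}$ |

For $s<d$, the safe and ordinary rates coincide. In the linear class, summing the safe rate gives exponent $1/4$. Knowing the horizon improves this to $1/5$, because the reserve can be released in full near time $T^{4/5}$.

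**Proposition 3 (Threshold rules are not enough).** In the linear class, consider safe meta-policies that deploy only rules $\mathbf 1\{z>\hat h(w)\}$ with $\hat h$ affine. They can attain the rate $(L_n/n)^{2/3}$, but no rate $n^{-\beta}$ with $\beta>2/3$.

The optimal policy is itself such a rule. Even so, every way of scheduling or testing these rules is polynomially worse than deploying them with a reserve.

## 6 Conclusion

We characterized the price of distribution-free safety in sequential policy deployment. Over a known horizon it is a switching cost. Without a horizon it is a requirement to identify the optimal assignments. One algorithm, with fixed review dates and a shrinking reserve, attains both limits.

Three questions remain. First, the reserves are tuned to a target rate, and we do not know how far they can adapt to an unknown class. Second, we have not found the exact exponent at each constant budget. Third, the lower bounds use safety outside the model, and the price may be much smaller when the model is trusted.

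# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Under the conditioning, the $G_t$ are i.i.d. with $|G_t|\le1$, mean $\Delta$ and second moment at most $H$. For $|u|\le1/2$,
$$
e^{u-u^2}\le1+u,\qquad e^{-u+u^2}\le1-u+4u^2 .
$$
If $\Delta<0$, the first inequality shows that the exponential of each sum in (4) has mean at most one. Markov's inequality and a union bound over the $j$ values of $\lambda$ give the level.

If $\Delta>0$, put $\lambda_*=\Delta/\{8(H+\Delta)\}$ and $x=n_j\Delta\lambda_*/4$. The claimed bound is $\psi(2\ell_j/x)$, so we may assume $x>2\ell_j\ge2$. Then $2^{-j}\le\lambda_*\le1/8$, and the grid contains some $\lambda\in(\lambda_*/2,\lambda_*]$. For this $\lambda$,
$$
\mathbb E e^{-\lambda G_t+\lambda^2G_t^2}\le1-\lambda\Delta+4\lambda^2H\le e^{-\lambda\Delta/2}.
$$
The rejection probability is therefore at most $e^{\ell_j-x}\le e^{-x/2}\le(2\ell_j/x)^2$. ∎

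### A.2 Proof of Proposition 1

The policies $q_{j-1},p_0,\ldots,p_j$ depend only on the seed and the first $n_j$ observations. By Lemma 1, review $j$ makes an unsafe update with probability at most $\epsilon_{2n_j}/\{j(j+1)\}$. Summing over $2n_j>n$ gives (2).

The regret of $q_J$ exceeds $r_J$ only when a gain $\Delta>0$ is rejected. Since $H+\Delta\le2$ and $\psi(y)\le\sqrt y$, the expected excess is at most $\sqrt{128\ell_J/n_J}$. This proves the first regret bound.

For (5), let $E_i$ be the event that review $J$ would reject $p_J$ against $p_i$. Then
$$
r(q_J)\le2r_J+\sum_{i<J}r_i\mathbf 1\{r_i>2r_J\}\mathbf 1_{E_i}.
$$
When $r_i>2r_J$, the gain lies in $[r_i/2,r_i]$. Apply Lemma 1 and use $\psi(Cy)\le C^2\psi(y)$ for $C\ge1$. ∎

Under Assumption 2, combining (3), (5) and $\psi(y)\le y$ gives
$$
\mathbb E r(q_J)\lesssim\mathbb E r_J+\frac{\ell_J}{n_J}\sum_{i<J}\left(\frac{\mathbb EH_{iJ}}{\gamma_i}+1\right) \tag{7}
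$$
when the reserves are positive. We also use $H_{iJ}\le D_i+D_J$ and the fact that $q_J$ is deployed for at most $3n_J$ periods.

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Assume $\|v\|>0$ and set
$$
\lambda=\min\left\{\frac18,\ \frac{\sqrt{L/(10m)}}{\|v\|}\right\}.
$$
Obtain $P'\in\mathcal Q$ from $P$ by subtracting $\lambda v(x)$ from the conditional mean of the binary outcome $Y(1)$. The new mean lies in $[1/8,7/8]$. For one observation, therefore,
$$
\chi^2(P\|P')\le\tfrac12\cdot\tfrac{64}7\lambda^2\|v\|^2\le L/(2m).
$$
Let $E$ be the event $V_{P'}(\pi_m)<V_{P'}(\pi_n)-\kappa$. It depends only on the seed and the first $m$ observations. By Cauchy–Schwarz,
$$
\mathbb P_P(E)\le\left\{\mathbb P_{P'}(E)\,(1+\chi^2)^m\right\}^{1/2}\le\epsilon^{1/4}.
$$
Since $V_{P'}(\pi)=V_P(\pi)-\lambda\langle v,\pi\rangle$, outside $E$ we have
$$
\lambda\langle v,\pi_m-\pi_n\rangle\le V_P(\pi_m)-V_P(\pi_n)+\kappa\le r(\pi_n)+\kappa .
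$$
Dividing by $\lambda$ proves the claim. ∎

### B.2 Proof of Theorem 1

**(I) Upper bound.** Put $\Gamma=1+\mathcal C_T$ and choose a path whose cost is at most $\Gamma$. Run Algorithm 1 with $\gamma_j=\min\{1,\Gamma/n_j\}$. Minkowski's inequality gives
$$
(\mathbb EH_{iJ})^{1/2}\le\gamma_i+\sum_{i<j\le J}\Gamma/\sqrt{n_j}\lesssim\gamma_i+\Gamma/\sqrt{n_i}.
$$
Together with $H_{iJ}\le1$, this implies $\mathbb EH_{iJ}\lesssim\Gamma\gamma_i$. By (7), $n_J\mathbb Er(q_J)\lesssim\Gamma\log^2T$. Summing over the $O(\log T)$ reviews proves the bound.

**(II) The mean policy moves on a small set.** Take any feasible meta-policy with worst-case cumulative regret $R$, and fix $P\in\mathcal P$. Let $M$ be the event $N_{1,T}=0$. Regret is nonincreasing on $M$, so
$$
\mathbb P(M^c)\le\epsilon,\qquad \mathbb E[\mathbf 1_Mr(\pi_m)]\le R/m\quad(m\le T). \tag{8}
$$
Put $\eta=1/(16\lfloor\log_2T\rfloor)$ and $\mu_i(x)=\mathbb E\pi_{n_i}(x)$. For $i\ge1$, let
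$$
B_i=\{x:|\mu_i(x)-\mu_{i-1}(x)|>\eta\},\qquad w_i=P_X(B_i).
$$
Suppose $w_i>0$ and take $v=\operatorname{sign}(\mu_i-\mu_{i-1})\mathbf 1_{B_i}$. The variable $F=\langle v,\pi_{n_i}-\pi_{n_{i-1}}\rangle$ satisfies $F\le w_i$ and $\mathbb EF\ge\eta w_i$. Hence $F>\eta w_i/2$ with probability at least $\eta/2$.

By (8), $r(\pi_{n_{i-1}})\le16R/(\eta n_i)$ except with probability $\epsilon+\eta/8$. The conclusion of Lemma 2 with $\kappa=0$ fails with probability at most $\epsilon^{1/4}$. For large $T$ these failure probabilities sum to less than $\eta/2$, so all three events can occur together. Thus
$$
\frac{\eta w_i}2\le\frac{16R}{\eta n_i}\left(8+\sqrt{10n_iw_i}\right),
\quad\text{and so}\quad
\sqrt{n_iw_i}\lesssim1+R/\eta^2. \tag{9}
$$

**(III) A path that rarely switches.** Choose $K=2^k\asymp\log^3T$ such that $2e^{-2K\eta^2}\le1/T$. Split the first $Kn_i$ observations into $K$ blocks. Run the meta-policy on each block with an independent seed, and let $\hat\mu_i$ be the average of the $K$ final policies. For each $x$, Hoeffding's inequality gives $|\hat\mu_i(x)-\mu_i(x)|\le\eta$ except with probability $1/T$.

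Set $\phi_0=\mathbf 1\{\hat\mu_0>1/2\}$ and, for $i\ge1$,
$$
\phi_i(x)=\begin{cases}1,&\hat\mu_i(x)>1/2+3i\eta,\\ 0,&\hat\mu_i(x)<1/2-3i\eta,\\ \phi_{i-1}(x),&\text{otherwise.}\end{cases}
$$
This construction does not depend on $P$. It ensures that $\hat\mu_i\ge1/2-3i\eta$ wherever $\phi_i=1$, and that $\hat\mu_i\le1/2+3i\eta$ wherever $\phi_i=0$.

Suppose that $\hat\mu_i(x)$ is accurate to $\eta$ and $\phi_i(x)\ne\pi^\star(x)$. Since $(3i+1)\eta\le1/4$, the mean error of $\pi_{n_i}$ at $x$ is at least $1/4$. Hence $\mathbb E[\mathbf 1_Me_{\pi_{n_i}}(x)]\ge1/8$. Integrating against $|\tau|$ and using (8) gives
$$
\mathbb Er(\phi_i)\le8R/n_i+1/T .
$$
A switch at $x$ requires $|\hat\mu_i(x)-\hat\mu_{i-1}(x)|>3\eta$. If both estimates are accurate, this forces $x\in B_i$. Therefore
$$
\mathbb E\|\phi_i-\phi_{i-1}\|^2\le w_i+2/T.
$$

Take $f_j=0$ for $j<k$ and $f_j=\phi_{j-k}$ for $j\ge k$. This is a candidate path because $Kn_{j-k}=n_j$. Each stage $j\le k$ costs at most $2K$. The last two displays and (9) yield
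$$
\mathcal C_T\lesssim K(1+R)+\sqrt K\,(1+R/\eta^2)\lesssim(1+R)\log^4T. \qquad∎
$$

### B.3 Proof of Theorem 2

Given three independent copies $\pi^1,\pi^2,\pi^3$ of $\pi_n$, define their majority
$$
\operatorname{maj}_n=\pi^1\pi^2+\pi^1\pi^3+\pi^2\pi^3-2\pi^1\pi^2\pi^3.
$$
This is a learner on $3n$ observations. Its error is the same polynomial in the three errors $e^1,e^2,e^3$, so
$$
e_{\operatorname{maj}_n}\le e^1e^2+e^1e^3+e^2e^3\le e^1+e^2+e^3. \tag{10}
$$

**Lemma B.1 (Safety implies identification).** Let Assumptions 1–3 hold. Fix $P\in\mathcal P$, times $n=m_0<\cdots<m_J$, numbers $\bar r_j>0$, and $\epsilon=e^{-L}$ with $(J+1)\epsilon^{1/4}\le1/30$. Suppose that:

- for each $j<J$, the event $V(\pi_{m_{j+1}})<V(\pi_{m_j})-\bar r_j$ has probability at most $\epsilon$ under every law in $\mathcal Q$;
- under $P$, some event $M$ has $\mathbb P(M^c)\le\epsilon$ and $\mathbb E[\mathbf 1_Mr(\pi_{m_j})]\le\bar r_j$ for all $j\le J$.

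Then $D(\operatorname{maj}_n)\lesssim U^2+B$ with $P$-probability at least $4/5$, where
$$
U=\sum_{j<J}\bar r_j\sqrt{m_{j+1}/L},\qquad B=\sum_{j<J}\bar r_j+\bar r_J^{\,\alpha/(1+\alpha)}.
$$

*Proof.* Write $\xi=(J+1)\epsilon^{1/4}$ and fix $v:\mathcal X\to[0,1]$. Since $e_\pi=(2\pi^\star-1)(\pi^\star-\pi)$, Lemma 2 applied to $(2\pi^\star-1)v$ with $\kappa=\bar r_j$ bounds $\langle v,e_{\pi_{m_j}}-e_{\pi_{m_{j+1}}}\rangle$. Let $\Omega_v$ be the intersection of $M$ with these $J$ events, so that $\mathbb P(\Omega_v)\ge1-\xi$.

Sum the $J$ bounds. Control the remaining term $\langle v,e_{\pi_{m_J}}\rangle\le D(\pi_{m_J})$ by (6) and Jensen's inequality. This gives
$$
\big\langle v,\mathbb E[\mathbf 1_{\Omega_v}e_{\pi_n}]\big\rangle\lesssim B+\|v\|U. \tag{11}
$$

The event $\Omega_v$ depends on $v$, and we now remove this dependence. Let $\mathcal K$ be the set of functions $\mathbb E[\omega e_{\pi_n}]$, where $\omega$ ranges over $[0,1]$-valued functions of the whole run with $\mathbb E\omega\ge1-\xi$. This set is convex. Let $v$ be the element of least norm in its $L^2$ closure, taken with values in $[0,1]$.

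Then $\|v\|^2\le\langle v,u\rangle$ for every $u\in\mathcal K$. Taking $u=\mathbb E[\mathbf 1_{\Omega_v}e_{\pi_n}]$ and using (11) gives $\|v\|^2\lesssim U^2+B$. As $B>0$, some admissible $\omega$ therefore has $\|\mathbb E[\omega e_{\pi_n}]\|^2\lesssim U^2+B$.

For the analysis only, extend the three copies to independent full runs, with weights $\omega_1,\omega_2,\omega_3$. By (10) and independence,
$$
\mathbb E[\omega_1\omega_2\omega_3D(\operatorname{maj}_n)]\le3\|\mathbb E[\omega e_{\pi_n}]\|^2 .
$$
Since $\mathbb E[1-\omega_1\omega_2\omega_3]\le3\xi$, we obtain
$$
\mathbb P\{D(\operatorname{maj}_n)>z\}\le3\xi+C(U^2+B)/z.
$$
Take $z=10C(U^2+B)$. ∎

We now prove the theorem. The sequences $\rho_n$ and $\delta_n$ are regularly varying with indices $-\beta$ and $1-2\beta$. We use Potter's bounds, which compare their ratios with powers having any nearby exponent. Note that
$$
1/n\lesssim\rho_n=o(\delta_n),\qquad\sqrt{\delta_n/n}\le\rho_n. \tag{12}
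$$

**(I) From (a) to (b).** If $\beta<1/2$, then $\delta_n\to\infty$ and Markov's inequality suffices.

Otherwise fix $\beta'\in(1/2,\beta)$, and suppose that $\mathbb Er(\pi_m)\le c_*\rho_m$ for all large $m$. Apply Lemma B.1 with $\epsilon=\epsilon_n$, $m_j=2^jn$, $\bar r_j=c_*\rho_{m_j}$ and $M$ the whole space. We have $\rho_{m_j}\lesssim2^{-j\beta'}\rho_n$. Choose $J\asymp\log n$ large enough that $\bar r_J^{\,\alpha/(1+\alpha)}\le1/n$. Then $(J+1)\epsilon_n^{1/4}\to0$, and
$$
U^2+B\le Cc_*^2\,\delta_n+o(\delta_n), \tag{13}
$$
with $C$ independent of $c_*$.

By (10) and Markov's inequality, $r(\operatorname{maj}_n)\le60c_*\rho_n$ with probability at least $19/20$. Both bounds hold together with probability at least $3/4$. Tripling the sample size changes only constants.

**(II) From (b) to (c).** Use $2n$ observations and set $K=\lceil\log^2n\rceil$. For each $k\le K$, run the learner on $k$ disjoint blocks of size $\lfloor n/k\rfloor$ from the first half. Let $f^k$ treat when the average of these $k$ policies exceeds $1/2$.

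Except with probability $e^{-k/32}$, at least $5k/8$ runs satisfy the bounds in (b). Wherever $f^k$ errs, the errors of those runs then sum to at least $k/8$. Since $\rho_{\lfloor n/k\rfloor}\lesssim k\rho_n$ and $\delta_{\lfloor n/k\rfloor}\lesssim k\delta_n$, it follows that
$$
r(f^k)\le C_1k\rho_n,\qquad D(f^k)\le C_1k\delta_n. \tag{14}
$$

For $k<l$, put $d_{kl}=\|f^k-f^l\|^2$ and $\Delta_{kl}=r(f^k)-r(f^l)$. Estimate them on the second half by the averages of $|f^l-f^k|(X_t)$ and $(f^l-f^k)(X_t)S_t$. By Bernstein's inequality, both errors are at most
$$
\sqrt{2d_{kl}\,l/n}+2l/n \tag{15}
$$
except with probability $4e^{-l}$.

Call $l$ *good* if (14) holds at $l$ and (15) holds for every $k<l$. Let $k_*\le K+1$ be the smallest index such that every $l\in[k_*,K]$ is good. A union bound gives $\mathbb P(k_*>k)\lesssim e^{-k/32}$.

Output $f^{\hat k}$, where $\hat k$ is the smallest $k\le K$ satisfying
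$$
\hat d_{kl}\le C_2l\delta_n\quad\text{and}\quad\hat\Delta_{kl}\le C_2l\rho_n\qquad\text{for all }k<l\le K.
$$
Suppose $k_*\le K$. For $l>k_*$, (14) gives $d_{k_*l}\le2C_1l\delta_n$ and $\Delta_{k_*l}\le C_1l\rho_n$. By (12) and (15), $k_*$ passes the selection rule when $C_2$ is large, so $\hat k\le k_*$.

If $\hat k<k_*$, the rule at $l=k_*$ and (15) give first $d_{\hat kk_*}\lesssim k_*\delta_n$, and then $\Delta_{\hat kk_*}\lesssim k_*\rho_n$. In either case,
$$
D(f^{\hat k})\lesssim k_*\delta_n,\qquad r(f^{\hat k})\lesssim k_*\rho_n.
$$
Since $\mathbb Ek_*\lesssim1$ and $\mathbb P(k_*>K)=o(1/n)$, (c) follows.

**(III) From (c) to (a).** Run Algorithm 1 with $f_j=\hat f_{n_j}$ and $\gamma_j=\min\{1,\rho_{n_j}\}$. It is safe by Proposition 1. We have $\ell_J\lesssim L_{n_J}$, and (3) and (12) give $\mathbb ED_j\lesssim\delta_{n_j}$. By (7),
$$
\mathbb Er(q_J)\lesssim\rho_{n_J}+\frac{L_{n_J}}{n_J}\sum_{i<J}\frac{\delta_{n_i}+\delta_{n_J}}{\rho_{n_i}} .
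$$
For every $\beta\in(0,1)$, both $\delta_n/\rho_n$ and $1/\rho_n$ are regularly varying with positive index. The sum is therefore of order at most $\delta_{n_J}/\rho_{n_J}=n_J\rho_{n_J}/L_{n_J}$, which proves (a). ∎

### B.4 Proof of Corollary 1

By (6) and Jensen's inequality, the learner in the definition of tightness has $\mathbb ED(\hat f_n)\lesssim n^{-b}$. Conversely, whenever Lemma B.1 applies with the same $\bar r_j$ throughout $\mathcal P$, tightness forces
$$
U^2+B\gtrsim n^{-b}. \tag{16}
$$

**(I) No horizon.** The stated rate has $\delta_n\ge n^{-b}$, so Theorem 2 gives the upper bound. If $a<(1+b)/2$, then $\rho_n\asymp n^{-a}$, and tightness with (6) gives the lower bound. Otherwise $\beta=(1+b)/2$ and $\delta_n\asymp n^{-b}$. Regret $o(\rho_n)$ would then allow an arbitrarily small $c_*$ in (13), contradicting (16).

**(II) Finite-horizon lower bound.** Put $n=\lfloor(T^2/L)^{1/(1+2a-b)}\rfloor<T$. The claimed order is
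$$
R_0:=Tn^{-a}\asymp\sqrt{Ln^{1-b}} .
$$
Take a feasible meta-policy with worst-case regret $R$. By (8), Lemma B.1 applies with $m_j=\min\{2^jn,T\}$, $m_J=T$ and $\bar r_j=R/m_j$. Then (16) reads
$$
n^{-b}\lesssim\frac{R^2}{nL}+\frac Rn+\left(\frac RT\right)^{b/a}. \tag{17}
$$
Since $L\lesssim\log T\lesssim n^{1-b}$, this implies $R\gtrsim R_0$.

**(III) Finite-horizon upper bound.** With the same $n$, run Algorithm 1 with $f_j=\hat f_{n_j}$ and
$$
\gamma_j=\min\{1,\sqrt L\,n_j^{-(1+b)/2}\}\,\mathbf 1\{n_j\le n\}.
$$
Here $\ell_J\lesssim L$. Multiply (5) by $n_J$ and sum over $n_J\le T$.

Because $a>(1+b)/2$, the terms $n_J\mathbb Er_J$ sum to $O(R_0)$. Using $\psi\le1$, the terms with $n_i>n$ contribute $O(T\sum_{n_i>n}n_i^{-a})=O(R_0)$.

For $n_i\le n$, use $H_{iJ}+r_i\le2(D_i+D_J)$ and $\psi(y+y')\le2\psi(y)+2y'$. Splitting a geometric series at $n_J=z$ gives $\sum_Jn_J\psi(z/n_J)\le4z$ for every $z\ge0$. Since $r_i\ge g\gamma_i$, index $i$ therefore contributes at most a constant times
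$$
\frac L{\gamma_i}\sum_{J\ge i,\ n_J\le T}\mathbb ED_J\ \lesssim\ \frac{Ln_i^{-b}}{\gamma_i}+L\log T .
$$
These terms sum to $O(\sqrt{Ln^{1-b}}+L\log^2T)=O(R_0)$.

**(IV) Constant budgets.** In step (II), use $m_j=\min\{n\lceil T^\eta\rceil^j,T\}$. Now $J\le\lceil1/\eta\rceil$, so Lemma B.1 applies at a small constant budget $\epsilon_0$. The first term of (17) gains a factor $T^\eta$, which gives $R\gtrsim R_0T^{-\eta/2}$.

Without a horizon, suppose that $\mathbb Er(\pi_m)\le Cm^{-\beta}$ with $\beta>(1+b)/2+\eta$. Use $m_j=n\lceil n^\eta\rceil^j$, $\bar r_j=Cm_j^{-\beta}$ and $J=\lceil2(1+\alpha)/(\alpha\eta)\rceil$. The lemma again applies at a constant budget, and
$$
U^2+B\lesssim n^{1-2\beta+\eta}+n^{-\beta}+n^{-1}=o(n^{-b}).
$$
This contradicts (16). ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 2

We have $|\tau|\le3/16$ and $P(|\tau|\le u)\le8u$, so Assumptions 2 and 3 hold.

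**(I) Learning rate.** The rule $\mathbf 1\{z>\hat h(w)\}$ has regret at most $\|\hat h-h\|^2/32$. The variable $Z-8S$ is bounded by 9 and has mean $h(W)$ given $W$. Estimate its coefficients in an orthonormal system of size $K$ by sample averages. The expected squared error is at most $81K/n$ plus the squared approximation error.

For the linear class, use affine functions. For the smooth class, use piecewise polynomials of degree $\lceil s\rceil-1$ on $k^d$ equal cubes, where $k=\lceil n^{1/(2s+d)}\rceil$. The squared approximation error is $O(k^{-2s})$, which gives the stated $a$.

**(II) Misassignment.** We use Assouad's construction. In the smooth class, place on each cube a rescaled smooth bump with a random sign and height $u=ck^{-s}$. Take each bump constant on the central subcube of half the side length. In the linear class, take $k=1$ and $h\equiv\pm u$ with $u=c/\sqrt n$.

Changing one sign gives a $\chi^2$ divergence $O(u^2k^{-d})=O(c^2/n)$ per observation. For small $c$, all these laws lie in the class, and neighboring $n$-sample laws are within $1/10$ in total variation.

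Let $E$ be the set where $|z|<u$ and $w$ lies in a central subcube. Then $P_X(E)=2^{-d}u\asymp n^{-b}$. At each point of $E$, the optimal treatment is determined by one sign. Under independent uniform signs, every learner therefore has mean error at least $9/20$ there.

The misassigned mass within $E$ is at most $P_X(E)$. Hence it exceeds $P_X(E)/10$ with probability at least $7/20$, and the same holds for some fixed choice of signs. ∎

### C.2 Proof of Proposition 3

**(I) Upper bound.** Run Algorithm 1 with the affine learner above and $\gamma_j=0$. Condition on the data before test block $J$, and let $x$ be the incumbent's regret. If $x>2r_J$, then $\Delta\ge x/2$, and (6) gives $H+\Delta\lesssim\sqrt x$. By Lemma 1 and $\psi(y)\le y^{2/3}$, the product of $x$ and the rejection probability is $O((\ell_J/n_J)^{2/3})$. Since $\mathbb Er_J\lesssim1/n_J$, the claim follows.

**(II) Lower bound.** For an affine $\hat h$, equivalence of norms in finite dimension gives
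$$
r(\mathbf 1\{z>\hat h\})\ge\tfrac1{32}\mathbb E_W\min\{|\hat h-h|,\tfrac12\}^2\gtrsim\min\{\|\hat h-h\|_\infty,\tfrac12\}^2 .
$$
For small $u$, a rule with regret at most $cu^2$ therefore agrees with $\pi^\star$ outside the band $\{|z-h(w)|\le u\}$.

Suppose that $\mathbb Er(\pi_n)\lesssim n^{-\beta}$ with $\beta>2/3$. Choose $\beta'\in(2/3,\beta)$ and $\theta\in(1,3\beta'/2)$. Put $u=n^{-\beta'/2}$ and $m=\lceil n^\theta\rceil$. All limits below are uniform over the class. By Markov's inequality, both $\pi_n$ and $\pi_m$ agree with $\pi^\star$ outside the band with probability tending to one.

Let $P'$ reverse the sign of $\tau$ inside the band. Its $\chi^2$ divergence from $P$ is $O(u^3)$ per observation, and $mu^3\to0$. The two laws of the first $m$ observations therefore have vanishing total variation distance.

For two policies that agree outside the band, the change in value under $P'$ is the negative of the change under $P$. Safety under both laws thus forces $r(\pi_n)=r(\pi_m)$ with $P$-probability tending to one.

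Repeat this step $k$ times, where $k$ is fixed and $\theta^k\beta>1$. It follows that $r(\pi_n)=o(1/n)$ in probability. By (6), $D(\pi_n)=o(n^{-1/2})$ in probability, which contradicts Proposition 2. ∎
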